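# Thermalization and loss of memory for the Nesterov SDE with decaying noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the law of the SDE associated with Nesterov's scheme, with friction $\alpha/t$ and decaying noise $\sigma(t)$, near a minimum of order $\gamma\geqslant2$ of a convex function $F$. We give a necessary and sufficient condition for this law to approach, in total variation, a Gibbs measure with an explicit temperature $T(t)$. In that case $(F(X_t)-F^*)/T(t)$ has a Gamma limit, and $\mathbb E[F(X_t)-F^*]$ has an exact equivalent that depends on $F$ only through $\gamma$ and the dimension.

We then ask whether the process forgets its initial condition. For $\alpha\leqslant\frac{\gamma+2}{\gamma-2}$, it does so if and only if $\int^\infty t^{2\alpha\gamma/(\gamma+2)}\sigma^2(t)\,dt=\infty$. For larger $\alpha$ and smooth $F$, we find the threshold among power laws. At this threshold the limit law is explicit and is governed by a nonconvex potential.

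**Keywords:** Nesterov acceleration, SDEs, limit laws, hypocoercivity, flatness and growth conditions.

## 1 Introduction

Su, Boyd and Candès [17] identified $\ddot x+\frac\alpha t\dot x+\nabla F(x)=0$ as a continuous model of Nesterov's scheme. To account for random errors in the gradient, Dambrine, Dossal, Puig and Rondepierre [8] studied the equation

$$dX_t=V_t\,dt,\qquad dV_t=-\Big(\frac\alpha tV_t+\nabla F(X_t)\Big)dt+\sqrt h\,\sigma(t)\,dB_t,\qquad t\geqslant t_0>0,\tag{1}$$

where $F:\mathbb R^d\to\mathbb R$ is convex and $\alpha,h>0$. Suppose that $F-F^*$ behaves like $|x-x^*|^\gamma$ near its minimizer, and set

$$q=\frac{2\alpha\gamma}{\gamma+2},\qquad \alpha_c=\frac{\gamma+2}{\gamma-2},\qquad r=\min\Big(q,\frac{2\gamma}{\gamma-2}\Big),$$

with $\alpha_c=\infty$ and $r=q$ if $\gamma=2$. Thus $r=q$ exactly when $\alpha\leqslant\alpha_c$. Without noise, the values decay at the rate $t^{-r}$ [2]. With noise, [8] bounds $\mathbb E[F(X_t)-F^*]$ in terms of weighted integrals of $\sigma^2$. Later works give almost sure rates and convergence of trajectories under integrability conditions on the noise [4, 14].

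These results do not describe the distribution of the remaining error, or say whether it still depends on the starting point. We address both questions through the function

$$T(t)=\frac{\gamma h}{\gamma+2}\,t^{-q}I(t),\qquad I(t)=\int_{t_0}^ts^q\sigma^2(s)\,ds.\tag{2}$$

First, the law of $(X_t,V_t)$ approaches the Gibbs measure at temperature $T(t)$ from every initial condition if and only if $t^rT(t)\to\infty$ (Theorem 1). In that case

$$\mathbb E[F(X_t)-F^*]\sim\frac{dh}{\gamma+2}\,t^{-q}\int_{t_0}^ts^q\sigma^2(s)\,ds.\tag{3}$$

Second, for $\alpha\leqslant\alpha_c$ the initial condition is forgotten if and only if $I(\infty)=\infty$ (Theorem 2). For $\alpha>\alpha_c$ a different transition occurs (Theorem 3).

The closest limit theorem that we know is that of Cavallazzi and Luirard [7], for a particle with time-dependent friction in a one-dimensional quadratic potential. At fixed temperature, accelerated convergence to a log-concave Gibbs measure is proved in [3, 13]. Kinetic simulated annealing [12, 15] allows a decreasing temperature, but the cooling is much slower than the friction. In (1), cooling and friction act on the same time scale, and freezing the coefficients gives the wrong temperature. Classical averaging [10] would require information on the first integrals of the Hamiltonian flow, which is generally unavailable when $\gamma>2$ and $d\geqslant2$. Our proof uses no such information.

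Section 2 transforms (1) into a slowly varying Langevin equation and states a convergence result for such equations. Section 3 contains a sharp energy estimate and the three theorems. Appendix A proves the result of Section 2.

## 2 On the reduction to a Langevin equation

We normalize $x^*=0$ and $F^*=0$. Initial conditions are deterministic. The following hypotheses hold throughout.

**(H)** $F$ is convex and $\mathcal C^2$. There are $\gamma\geqslant2$, $K,\theta>0$ and $M\geqslant0$ such that, near $0$,
$$F(x)\geqslant K|x|^\gamma,\qquad\langle\nabla F(x),x\rangle\geqslant(\gamma-M|x|^\theta)F(x).$$

**(N)** $\sigma$ is positive and $\mathcal C^2$, the functions $t\sigma'/\sigma$ and $t^2\sigma''/\sigma$ are bounded, and $\sigma(t)=O(t^{-p})$ for some $p>1/2$.

With $M=0$, (H) is the local form of the growth and flatness conditions $\mathcal G^\gamma$ and $\mathcal F_\gamma$ of [8, Theorem 5]. Allowing $M>0$ includes every smooth convex function whose first nonzero Taylor term is positive definite. By convexity, $F(x)\geqslant c\min(|x|^\gamma,|x|)$ on $\mathbb R^d$. After increasing $M$, the second inequality in (H) also holds on $\mathbb R^d$.

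We write $H(x,v)=F(x)+\frac12|v|^2$ and $H_t=H(X_t,V_t)$. The Gibbs measure $\pi_T$ has density proportional to $e^{-H/T}$. The total variation distance takes values in $[0,1]$, and $D$ denotes $t\,\frac d{dt}$.

**Lemma 1.** *Let $F_\ell(y)=\ell^{-\gamma}F(\ell y)$ and $Q_\ell=\ell\,\partial_\ell F_\ell$. As $\ell\to0$, $F_\ell$ converges locally uniformly, with locally bounded gradients, to a convex $\gamma$-homogeneous function $F_0\geqslant K|\cdot|^\gamma$. On each ball, $Q_\ell\to0$ uniformly and $Q_\ell\geqslant-C\ell^\theta$.*

*Proof.* We have $Q_\ell=\langle\nabla F_\ell,y\rangle-\gamma F_\ell\geqslant-M|\ell y|^\theta F_\ell$. Hence $F_\ell(y)e^{M|\ell y|^\theta/\theta}$ is nondecreasing in $\ell$, and $F_\ell$ has a finite pointwise limit, which is necessarily homogeneous. Convexity gives local uniform convergence and the gradient bounds. It also gives
$$\langle\nabla F_\ell(y),y\rangle\leqslant\frac{F_\ell((1+\delta)y)-F_\ell(y)}\delta\longrightarrow\frac{(1+\delta)^\gamma-1}\delta F_0(y)$$
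locally uniformly. Letting $\delta\to0$ completes the proof. □

For small $\ell$, convexity gives $F_\ell(y)\geqslant K|y|$ when $|y|\geqslant1$. By dominated convergence, the image of $\pi_T$ under $(x,v)\mapsto(x/T^{1/\gamma},v/\sqrt T)$ therefore converges in total variation, as $T\to0$, to
$$\nu_0\propto e^{-F_0(y)-|w|^2/2}\,dy\,dw.$$

We now apply a time-dependent rescaling of a type used for kinetic equations [9]. For the moment, let $T$ be any positive $\mathcal C^3$ function, and define
$$\ell=T^{1/\gamma},\quad b=-D\ln\ell,\quad k=\alpha-\tfrac{\gamma+2}2\,b,\quad\Omega=tT^{\frac12-\frac1\gamma},\quad\Xi=b(b+1-\alpha)-Db.$$
With $P=V+bX/t$, equation (1) becomes

$$dX=\Big(P-\frac btX\Big)dt,\qquad dP=-\Big(\frac{\alpha-b}tP+\nabla F(X)+\frac\Xi{t^2}X\Big)dt+\sqrt h\,\sigma\,dB.\tag{4}$$

Set $Y=X/\ell$ and $W=P/\sqrt T$, and change time by $d\tau=\Omega\,dt/t$. For a new Brownian motion $\tilde B$,

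$$dY=W\,d\tau,\qquad dW=-\nabla U_\tau(Y)\,d\tau-\frac k\Omega W\,d\tau+\sqrt{\frac{ht\sigma^2}{T\Omega}}\,d\tilde B,\qquad U_\tau(y)=F_\ell(y)+\frac{\Xi}{2\Omega^2}|y|^2.\tag{5}$$

This is a Langevin equation at temperature one exactly when

$$ht\sigma^2/T=2k,\qquad\text{that is,}\qquad T'=-\frac qtT+\frac{\gamma h}{\gamma+2}\sigma^2.\tag{6}$$

The function (2) solves (6). The friction $k/\Omega$ will usually tend to zero while the potential keeps moving, so we need the following result. We call $\int_J\eta$ the *mass* of a time interval $J$.

**Proposition 1.** *Let $Z=(Y,W)$ solve*
$$dY=W\,d\tau,\qquad dW=-\nabla U_\tau(Y)\,d\tau-\eta(\tau)W\,d\tau+\sqrt{2\eta(\tau)}\,dB,\qquad\tau\geqslant0.$$
*Suppose that solutions do not explode, and that $U_\tau$, $\partial_\tau U_\tau$, $\nabla U_\tau$ and $\nabla^2U_\tau$ are jointly continuous. Assume that:*

*(a) $\eta$ is positive and $\mathcal C^1$, $\eta$ and $\dot\eta/\eta$ are bounded, and $\int_0^\infty\eta=\infty$;*

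*(b) $U_\tau\to U$ locally uniformly, $\nabla U_\tau$ is locally bounded uniformly in $\tau$, and $U(y)\geqslant|y|-C$;*

*(c) for all $R,S>0$, $\int_J\sup_{|y|\leqslant R}(\partial_\tau U_\tau)^+\,d\tau\to0$ as $\inf J\to\infty$, uniformly over intervals of mass at most $S$;*

*(d) the laws of $Z_\tau$ are tight.*

*Then the law of $Z_\tau$ converges in total variation to $\nu\propto e^{-U(y)-|w|^2/2}\,dy\,dw$.*

Neither convexity nor a lower bound on $\eta$ is required. The proof is in Appendix A.

## 3 Limit laws for the Nesterov SDE

We begin with an energy estimate, valid for every $\alpha>0$. It uses the Lyapunov functions of [2, 8, 17]. Its leading constant will turn out to be exact.

**Proposition 2.** *Solutions of (1) are global. For each solution and each $\varepsilon>0$, there is $C_\varepsilon$ such that, with $T$ given by (2),*
$$\mathbb E[H_t]\leqslant(1+\varepsilon)\Big(\frac d2+\frac d\gamma\Big)T(t)+C_\varepsilon t^{-r}\qquad(t\geqslant t_0).$$

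*Proof.* Take $b$ constant in (4), and let $\mathcal E=F(X)+\frac12|P|^2+\frac\Xi{2t^2}|X|^2$. Itô's formula gives

$$d\mathcal E=\Big(-\frac bt\langle\nabla F(X),X\rangle-\frac{\alpha-b}t|P|^2-\frac{(1+b)\Xi}{t^3}|X|^2+\frac{dh\sigma^2}2\Big)dt+\sqrt h\,\sigma\langle P,dB\rangle.\tag{7}$$

First choose $b=\max(\alpha/2,\alpha-1)$, so that $\Xi\geqslant0$. By convexity, the drift is at most $-a\mathcal E/t+Ct^{-2p}$ for some $a\in(0,2p-1)$. The quadratic variation has density at most $Ct^{-2p}\mathcal E$. For each integer $n\geqslant1$, the drift of $(t^a\mathcal E)^n$ is therefore at most $C_nt^{a-2p}(t^a\mathcal E)^{n-1}$. Localization and induction show that there is no explosion and that all moments of $t^a\mathcal E$ are bounded.

Since $|x|\leqslant C(F^{1/\gamma}+F)$, the event $|X_t|>t^{-a/(2\gamma)}$ has probability $O(t^{-N})$ for every $N$. Put
$$m(t)=1+t^q\,\mathbb E[H_t],\qquad\mu=1-\alpha/\alpha_c.$$
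Splitting according to this event and using Jensen's inequality, we get, for some $\delta>0$,

$$t^q\,\mathbb E\big[|X_t|^\theta F(X_t)\big]\leqslant Ct^{-\delta}m(t),\qquad t^{q-2}\,\mathbb E|X_t|^2\leqslant Ct^{-2\mu}m(t)^{2/\gamma}.\tag{8}$$

Now choose $b=q/\gamma$. Then $2(\alpha-b)=q$ and $q/2-1-b=-\mu$. By (7) and (H), the drift of $t^q\mathcal E$ is at most
$$bMt^{q-1}|X|^\theta F(X)-\mu\,\Xi\,t^{q-3}|X|^2+\tfrac{dh}2t^q\sigma^2.$$
Also $|\mathcal E-H_t|\leqslant\varepsilon H_t+C_\varepsilon|X_t|^2/t^2$. Taking expectations and using (8), we obtain
$$(1-\varepsilon)m(t)\leqslant C+\frac{dh}2I(t)+C_\varepsilon t^{-2\mu}m(t)^{2/\gamma}+C\int_{t_0}^t\Big(s^{-\delta}m(s)+|\mu|s^{-2\mu}m(s)^{2/\gamma}\Big)\frac{ds}s.$$

Let $\bar m(t)=\sup_{s\leqslant t}m(s)$. We claim that the last two terms together are at most $\varepsilon\bar m(t)+C'_\varepsilon t^{q-r}$. For the part containing $s^{-\delta}$, split the integral at a large fixed time. For the other parts there are three cases.

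- If $\mu>0$, use the same splitting and $m^{2/\gamma}\leqslant m$.
- If $\mu=0$, then $\gamma>2$ and the integral vanishes, so Young's inequality suffices.
- If $\mu<0$, they are bounded by a multiple of $t^{-2\mu}\bar m^{2/\gamma}$. Apply Young's inequality and note that $-2\mu\gamma/(\gamma-2)=q-r$.

The resulting bound is nondecreasing in $t$. Hence $(1-2\varepsilon)\bar m(t)\leqslant\frac{dh}2I(t)+C''_\varepsilon t^{q-r}$. Since $\frac{dh}2t^{-q}I=(\frac d2+\frac d\gamma)T$, the proposition follows. □

### 3.1 Convergence to the Gibbs measure

Let $\Gamma_a$ denote a Gamma variable with shape $a$ and scale one.

**Theorem 1.** *Assume (H) and (N), and define $T$ by (2). The following are equivalent:*

*(i) $t^rT(t)\to\infty$;*

*(ii) for every initial condition, $\|\mathrm{Law}(X_t,V_t)-\pi_{T(t)}\|_{TV}\to0$.*

*When they hold, so does (3), and*
$$\Big(\frac{F(X_t)-F^*}{T(t)},\frac{V_t}{\sqrt{T(t)}}\Big)\longrightarrow(\Gamma_{d/\gamma},G)\quad\text{in law},$$
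*where $G$ is a standard Gaussian vector independent of $\Gamma_{d/\gamma}$.*

We discuss some consequences before the proof. For $\sigma(t)=t^{-p}$ with $0<2p-1<r$,

$$T(t)\sim\frac{h\,t^{1-2p}}{2\alpha-(2p-1)(1+2/\gamma)}.\tag{9}$$

Freezing the coefficients of (1) would give the lower temperature $ht^{1-2p}/(2\alpha)$. The probability bound of [8, Theorem 3] stops decaying at the exponent $\beta=2p-1$. Theorem 1 identifies the limit at that exponent:
$$\mathbb P\big(F(X_t)-F^*\geqslant t^{1-2p}\big)\longrightarrow\mathbb P\Big(\Gamma_{d/\gamma}\geqslant\frac{2\alpha-(2p-1)(1+2/\gamma)}h\Big).$$

Borderline noise levels are included. For example, if $\alpha=3$, $\gamma=4$ and $\sigma(t)=t^{-5/2}$, then $\mathbb E[F(X_t)-F^*]\sim\frac{dh}6t^{-4}\ln t$.

The growth and flatness exponents in (H) cannot be allowed to differ. For $F(x)=x_1^2+x_2^4$ and $p$ slightly above $1/2$, the theorem applies to each coordinate separately. By (9), the two velocities have different limiting temperatures, so the joint law approaches no family of Gibbs measures.

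*Proof of Theorem 1.* We work on $t\geqslant2t_0$. For the choice (2),

$$k=\frac{\gamma+2}{2\gamma}\,\frac{t^{q+1}\sigma^2}I,\qquad b=\frac q\gamma-\frac{2k}{\gamma+2},\qquad D\ln\Omega=1-\frac{\gamma-2}2\,b=\mu+\frac{\gamma-2}{\gamma+2}\,k.\tag{10}$$

By (N), $\sigma(s)$ is comparable to $\sigma(t)$ on $[t/2,t]$, so $k$ is bounded. The identity $D\ln k=q+1+2D\ln\sigma-\frac{2\gamma}{\gamma+2}k$ then gives $Dk=O(k)$ and $D^2k=O(k)$. Thus $b$, $\Xi$ and $D\ln\Omega$ are bounded, and $D\Xi=O(k)$. Moreover, $\ell$ is bounded by a negative power of $t$, up to a constant.

*(i) implies (ii).* Under (i), both $I$ and $\Omega$ tend to infinity. We apply Proposition 1 to (5), with $\eta=k/\Omega$ and $U=F_0$.

Condition (a) follows from the bounds above and from
$$\eta\,d\tau=k\,\frac{dt}t=\frac{\gamma+2}{2\gamma}\,d\ln I.$$
Condition (b) follows from Lemma 1. Proposition 2 gives $\mathbb E[H_t]=O(T)$, so $Y$ and $W=V/\sqrt T+bY/\Omega$ are tight. This is (d).

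For (c), we have $DU_\tau=-bQ_\ell+\frac12D(\Xi\Omega^{-2})|y|^2$. On a fixed ball, Lemma 1 and (10) give
$$(DU_\tau)^+\leqslant C\ell^\theta+o(1)\,k+C|\mu|\,\Omega^{-2}.$$
Integrate against $dt/t$ over an interval $[t_1,t_2]$ with $\int_{t_1}^{t_2} k\,dt/t\leqslant S$. The first two contributions tend to zero as $t_1\to\infty$. For the third, integrate the identity $D\Omega^{-2}=-2\mu\Omega^{-2}-2\frac{\gamma-2}{\gamma+2}k\Omega^{-2}$ to get
$$2|\mu|\int_{t_1}^{t_2}\Omega^{-2}\,\frac{dt}t\leqslant(1+2S)\sup_{t\geqslant t_1}\Omega^{-2}\longrightarrow0.$$

Hence the law of $(Y,W)$ converges to $\nu_0$ in total variation. The linear map $(y,w)\mapsto(y,w-by/\Omega)$ tends to the identity and $\nu_0$ has a density. So the law of $(Y,V/\sqrt T)$ has the same limit, which proves (ii).

By homogeneity, $\{F_0\leqslant u\}$ has volume proportional to $u^{d/\gamma}$. Under $\nu_0$, the variable $F_0(y)$ therefore has the law of $\Gamma_{d/\gamma}$. Since $F(X_t)/T=F_\ell(Y)$, the stated limit in law follows. Fatou's lemma gives
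$$\liminf\frac{\mathbb E[F(X_t)]}{T}\geqslant\frac d\gamma,\qquad\liminf\frac{\mathbb E|V_t|^2}{2T}\geqslant\frac d2.$$
By Proposition 2, the upper limit of the sum is at most $\frac d\gamma+\frac d2$. Both terms therefore converge, and (3) holds.

*(ii) implies (i).* If $\alpha\leqslant\alpha_c$, this follows from the second part of Theorem 2, whose proof uses only Proposition 2. If $\alpha>\alpha_c$, we must show that $\Omega\to\infty$. In the time $\ln t$, the pair $(X/\ell,V/\sqrt T)$ has generator
$$\Omega\,(w\cdot\nabla_y-\nabla F_\ell\cdot\nabla_w)+k\,(\Delta_w-w\cdot\nabla_w)+b\,(y\cdot\nabla_y-w\cdot\nabla_w).$$
The first two operators preserve the rescaled Gibbs measure. Choose $\varphi\in\mathcal C_c^\infty$ such that
$$\nu_0(y\cdot\nabla_y\varphi-w\cdot\nabla_w\varphi)=\nu_0\big((\gamma F_0-|w|^2)\varphi\big)\ne0.$$

Fix $A>0$ and suppose that $\Omega(t)\leqslant A$ for arbitrarily large $t$. For these $t$ we have $\Omega\leqslant CA$ on $[t/2,t]$. Dynkin's formula for $\varphi$ on this interval, together with (ii), gives $\int_{t/2}^tb\,ds/s\to0$. By (10), $\Omega(t/2)/\Omega(t)\to1/2$ along these times.

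There is thus $t_A\geqslant4t_0$ such that $\Omega(t/2)\leqslant\frac23\Omega(t)$ whenever $t\geqslant t_A$ and $\Omega(t)\leqslant A$. Iterating from arbitrarily large $t$ gives $\inf_{[t_A/2,t_A]}\Omega=0$, which is impossible. □

### 3.2 Loss of memory

Let $\mathsf P_{s,t}(z,\cdot)$ be the law at time $t$ of the solution started from $z\in\mathbb R^{2d}$ at time $s$. By the Markov property, the following limit is monotone:
$$\Delta_s(z,z')=\lim_{t\to\infty}\|\mathsf P_{s,t}(z,\cdot)-\mathsf P_{s,t}(z',\cdot)\|_{TV}.$$
We say that (1) *forgets its initial condition* if $\Delta_s\equiv0$ for every $s\geqslant t_0$. Condition (i) of Theorem 1 does not depend on the starting time, so it implies forgetting.

#### 3.2.1 Friction at most $\alpha_c$

**Theorem 2.** *Assume (H), (N) and $\alpha\leqslant\alpha_c$.*

1. *If $\int^\infty t^q\sigma^2(t)\,dt=\infty$, then (1) forgets its initial condition.*
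2. *If $\int^\infty t^q\sigma^2(t)\,dt<\infty$, then for all $s\geqslant t_0$, $z\in\mathbb R^{2d}$ and $\varepsilon>0$, the set $\{z':\Delta_s(z,z')\leqslant1-\varepsilon\}$ has finite Lebesgue measure.*

For $\gamma=2$ this covers every $\alpha>0$. Finiteness of the integral is the condition $(D_{q,0})$ of [8], used there as a sufficient condition for the noiseless rate. Under the present hypotheses it is also necessary for that rate, by (3). The noiseless rate therefore survives exactly when the memory of the starting point does.

*Proof of Theorem 2.* Since $r=q$, the first statement follows from Theorem 1. For the second, Proposition 2 gives $\mathbb E[H_t]=O(t^{-q})$ for the solution started from $z$. Hence there is $L$ such that the sets $A_t=\{H\leqslant Lt^{-q}\}$ satisfy $\mathsf P_{s,t}(z,A_t)\geqslant1-\varepsilon/2$. By the growth condition, for large $t$,
$$|A_t|\leqslant Ct^{-qd(1/2+1/\gamma)}=Ct^{-\alpha d}.$$

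Fix the Brownian path and subtract $\sqrt h\int_s^t\sigma\,dB$ from the velocity. This turns (1) into an ODE whose vector field is $\mathcal C^1$ in space, with divergence $-\alpha d/t$. By Liouville's theorem, the flow from $s$ to $t$ is injective on its domain and has Jacobian $(s/t)^{\alpha d}$. Fubini's theorem yields
$$\int\mathsf P_{s,t}(z',A_t)\,dz'\leqslant(t/s)^{\alpha d}|A_t|\leqslant Cs^{-\alpha d}.$$
If $\Delta_s(z,z')\leqslant1-\varepsilon$, the integrand has lower limit at least $\varepsilon/2$. Fatou's lemma concludes the proof. □

#### 3.2.2 Friction larger than $\alpha_c$

**Theorem 3.** *Assume (H) with $\gamma>2$. Let $\alpha>\alpha_c$ and $\sigma(t)=t^{-p}$ with $p>1/2$. Set*
$$b=\frac2{\gamma-2},\qquad U(y)=F_0(y)-\frac{b(\alpha-1-b)}2|y|^2.$$

1. *If $2p-1\leqslant r$, then (1) forgets its initial condition. If $2p-1=r$, the law of $(t^bX_t,t^{b+1}V_t)$ converges in total variation to the probability with density proportional to*
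$$\exp\Big(-\frac{2(\alpha-\alpha_c)}h\Big[U(y)+\frac12|w+by|^2\Big]\Big).$$
2. *If $2p-1>r$ and $F$ is $\mathcal C^\infty$ near $0$, then (1) does not forget its initial condition.*

Although $F$ is convex, $U$ has a strict local maximum at the origin. At the critical noise level, the minimizer of $F$ is thus a local *minimum* of the limiting density of the position. Below that level, the rescaled process can remain near one minimizer of $U$ forever.

Together, Theorems 2 and 3 settle the case of power laws. For smooth $F$ satisfying (H), every $\alpha>0$ and $\sigma(t)=t^{-p}$ with $p>1/2$, the initial condition is forgotten if and only if $2p-1\leqslant r$.

*Proof of Theorem 3.* The case $2p-1<r$ follows from Theorem 1. In the other cases we use (5) with $T=\Theta t^{-r}$, for a constant $\Theta>0$. Then $b=2/(\gamma-2)$, $k=\alpha-\alpha_c$, $\Xi=-b(\alpha-1-b)$ and $\Omega=\Theta^{1/2-1/\gamma}$ are constant.

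If $2p-1=r$, take $\Theta=h/(2k)$, so that (6) holds. The friction $\eta$ is constant and $DU_\tau=-bQ_\ell\to0$ locally uniformly. Conditions (a) to (c) of Proposition 1 thus follow from Lemma 1, and (d) follows from Proposition 2. Undoing the constant linear change of variables gives the stated density. The argument applies to any starting time, which proves forgetting.

If $2p-1>r$, take $\Theta=1$ and $\tau=\ln t$. Since $F$ is smooth, $F_0$ is its leading Taylor term, a positive definite homogeneous polynomial. So $U$ is an even polynomial with two global minimizers $\pm y_0\neq0$. Moreover, $\nabla U_\tau-\nabla U=O(e^{-b\tau})$ on bounded sets.

The noise coefficient in (5) decays exponentially in $\tau$. Let $N_\tau$ be the integral of the noise term over $[\tau,\infty)$. For a small $\delta\in(0,b)$ and all large $\tau_1$, the event
$$\{|N_\tau|\leqslant e^{-\delta\tau}\text{ for all }\tau\geqslant\tau_1\}$$
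has probability at least $3/4$. We work on this event and follow the argument of Haraux and Jendoubi [11].

By the Łojasiewicz inequality, there are $\rho\in(0,|y_0|)$ and $\beta\in(0,\frac12]$ such that $(U-U(y_0))^{1-\beta}\leqslant C|\nabla U|$ on $B(y_0,\rho)$. Start from $(Y,W)=(y_0,0)$ at time $\tau_1$, and put $\bar W=W+N$. While $Y$ remains in this ball,
$$\dot Y=\bar W+O(e^{-\delta\tau}),\qquad\dot{\bar W}=-\nabla U(Y)-k\bar W+O(e^{-\delta\tau}).$$
Define
$$\mathcal E=U(Y)-U(y_0)+\tfrac12|\bar W|^2+c_1\langle\nabla U(Y),\bar W\rangle+C_1e^{-2\delta\tau},\qquad g=|\bar W|+|\nabla U(Y)|+e^{-\delta\tau}.$$
Since $y_0$ is a global minimizer, $|\nabla U|^2\leqslant C(U-U(y_0))$ on the ball. Choosing $c_1$ small and then $C_1$ large, we obtain $\mathcal E>0$ and $\dot{\mathcal E}\leqslant-cg^2$.

For large $\tau_1$ we have $\mathcal E\leqslant1$, and the Łojasiewicz inequality gives $\mathcal E^{1-\beta}\leqslant Cg$. Hence $\frac d{d\tau}\mathcal E^\beta\leqslant-c'g$, and
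$$\int|\dot Y|\,d\tau\leqslant C\,\mathcal E(\tau_1)^\beta=O(e^{-2\delta\beta\tau_1}).$$
For large $\tau_1$ this is less than $\rho$, so $Y$ never leaves the ball. The same argument applies at $-y_0$. The two balls are disjoint, so the two laws stay at distance at least $1/2$. □

## 4 Conclusion

The weighted integral of $\sigma^2$ that appears in the Lyapunov analysis of (1) determines the temperature of the process. When this temperature dominates the noiseless rate, it gives the whole asymptotic law of the error. For $\alpha\leqslant\alpha_c$, divergence of the same integral characterizes loss of memory.

These results concern the SDE with isotropic noise, and we make no claim about the discrete scheme. For $\alpha>\alpha_c$, the memory threshold has been located only among power laws. We expect a finer criterion to depend on the barriers between the minimizers of $U$.

## A Proof of Proposition 1

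We first prove a smoothing estimate that is uniform as $\eta\to0$. It combines Nash's method [16] with a transfer of regularity from velocity to position, in the spirit of [5].

**Lemma 2.** *On an interval of mass one, let*
$$dY=W\,d\tau,\qquad dW=G(\tau,Y,W)\,d\tau+\sqrt{2\eta}\,dB,$$
*where $G$ is continuous, and $\mathcal C^1$ in $(y,w)$ with bounded derivatives. Suppose that*
$$|G|\leqslant A,\qquad|\operatorname{div}_wG|\leqslant A\eta,\qquad0<\eta\leqslant A,\qquad|\dot\eta|\leqslant A\eta.$$
*Then, for every initial law, the final law has a density whose $L^2$ norm is bounded in terms of $A$ and $d$ only.*

*Proof.* The conclusion is stable under weak convergence of laws. We may therefore mollify $G$ in space and take an initial density in $\mathcal C_c^\infty$. The density $f$ is then in the Schwartz class at each time, and
$$\partial_\tau f+w\cdot\nabla_yf=\operatorname{div}_wg,\qquad g=-Gf+\eta\nabla_wf.$$
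Put $N=\|f\|_2^2$ and $\mathcal D=\|\nabla_wf\|_2^2$. Then $\|g\|_2^2\leqslant C(N+\mathcal D)$ and $\dot N\leqslant-2\eta\mathcal D+A\eta N$.

We claim that, for $\Lambda\geqslant\Lambda_0(A,d)$ and every subinterval $J$ with $|J|\geqslant5\Lambda^{-2}$,

$$\int_JN\leqslant C_0\Lambda^{4d}|J|+C_0\Lambda^{-2}\int_J\mathcal D.\tag{11}$$

Let $(\kappa,\zeta)$ be the Fourier variables of $(y,w)$. The region $|\zeta|\geqslant\Lambda$ contributes at most $\Lambda^{-2}\int_J\mathcal D$ to the left side. The region $|\zeta|\leqslant\Lambda$, $|\kappa|\leqslant\Lambda^3$ contributes at most $C\Lambda^{4d}|J|$, since $\|f\|_1=1$.

For $|\kappa|\geqslant\Lambda^3$, follow a characteristic $\zeta(\tau)=\zeta_0-\tau\kappa$. Along it, $|\frac d{d\tau}\hat f|\leqslant|\zeta||\hat g|$. Let $\chi(\zeta)\in[0,1]$ be $\Lambda^{-1}$-Lipschitz, equal to one for $|\zeta|\leqslant\Lambda$ and to zero for $|\zeta|\geqslant2\Lambda$. The times in $J$ at which $|\zeta|<2\Lambda$ form an interval of length at most $4\Lambda/|\kappa|<|J|$. Hence $\chi\hat f$ vanishes at one of its endpoints, and the one-dimensional Poincaré inequality gives
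$$\int_J|\chi\hat f|^2\leqslant\frac{32\Lambda^2}{|\kappa|^2}\int_J\Big(4\Lambda^2|\hat g|^2+\frac{|\kappa|^2}{\Lambda^2}|\hat f|^2\mathbf 1_{|\zeta|\geqslant\Lambda}\Big)\leqslant\frac{128}{\Lambda^2}\int_J\big(|\hat g|^2+|\zeta|^2|\hat f|^2\big).$$
Integrate over $(\kappa,\zeta_0)$, add the three regions, and absorb the term $C\Lambda^{-2}\int_JN$. This proves (11).

Let $\tilde N=Ne^{-A\int\eta}$, where the integral runs from the initial time. Then $\dot{\tilde N}\leqslant-2e^{-A}\eta\mathcal D$. For large $L$, let $J_L$ be the interval on which $L\leqslant\tilde N\leqslant2L$, and define $\Lambda$ by $C_0\Lambda^{4d}=L/2$.

If $|J_L|<5\Lambda^{-2}$, the mass of $J_L$ is at most $5A\Lambda^{-2}$. Otherwise, cut $J_L$ into intervals $J$ with lengths between $5\Lambda^{-2}$ and $10\Lambda^{-2}$. On each of them, (11) gives $\int_J\mathcal D\geqslant c\Lambda^2L|J|$, and $\eta$ varies by a bounded factor. Summing, we get
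$$L\geqslant2e^{-A}\int_{J_L}\eta\mathcal D\geqslant c'\Lambda^2L\int_{J_L}\eta.$$
In both cases $J_L$ has mass at most $CL^{-1/(2d)}$.

Let $L_0$ be the final value of $\tilde N$. The intervals $J_{2^jL_0}$, $j\geqslant0$, cover the whole time interval. If $L_0$ is large enough for the preceding argument, summing their masses gives $1\leqslant CL_0^{-1/(2d)}$. Thus $L_0$ is bounded in terms of $A$ and $d$. □

We also use the Nečas inequality [6, Chapter IV]. If $\mathcal O$ is a bounded connected Lipschitz domain and $m\in L^2(\mathcal O)$ has mean $\bar m$, then
$$\|m-\bar m\|_{L^2(\mathcal O)}\leqslant C_{\mathcal O}\|\nabla m\|_{H^{-1}(\mathcal O)}.$$
Its use in Step 4 follows the approach to kinetic Poincaré inequalities in [1].

*Proof of Proposition 1.* Add a constant to the potentials so that $e^{-U-|w|^2/2}$ has integral one.

**Step 1: confinement.** The drift of $U_\tau(Y)+\frac12|W|^2$ is at most $(\partial_\tau U_\tau)^+(Y)+d\,\eta$. On a fixed ball $\{|z|\leqslant R\}$ and at late times, this energy is at least $|z|-C$, with $C$ independent of $R$. Stop the process when it leaves the ball, and use (c). On every sufficiently late interval of mass at most $S$, a solution started in a compact set $\mathcal K$ leaves the ball with probability at most

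$$(C_{\mathcal K}+dS)/R.\tag{12}$$

**Step 2: absence of concentration.** Fix $\varepsilon>0$. By (d) and (12), there is $R$ such that, for all large $\tau$, the process stays in $\{|z|\leqslant R\}$ during the interval of mass one ending at $\tau$, with probability at least $1-\varepsilon$. On that interval, replace the drift of $W$ by
$$G=-\chi(y)\nabla U_\tau(y)-\eta\,\chi(w)\,w,$$
where $\chi\in\mathcal C_c^\infty$ equals one on $B(0,R)$. Lemma 2 applies to the modified process. Hence there is $M_\varepsilon$ such that, for all large $\tau$, the law of $Z_\tau$ is within $\varepsilon$ in total variation of a density with $L^2$ norm at most $M_\varepsilon$.

**Step 3: an interval with small dissipation.** Let $\tau_n\to\infty$, and let $\varphi_n\in\mathcal C_c^\infty$ satisfy $|\varphi_n|\leqslant1$. It suffices to show that $\mathbb E[\varphi_n(Z_{\tau_n})]-\nu(\varphi_n)\to0$ along a subsequence.

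Choose $R_n\geqslant n$ so that (12) is at most $1/n$ for $\mathcal K=\{|z|\leqslant n\}$ and $S=n$. After passing to a subsequence and relabeling, we may take $\tau_n$ as large as we wish. Let $J_n$ be the interval of mass $n$ ending at $\tau_n$. We may assume that (12) applies on $J_n$ with these parameters, and that
$$\sup_{J_n\times B(0,R_n+2)}|U_\tau-U|\leqslant\frac1n,\qquad\int_{J_n}\int_{B(0,R_n+2)}|\partial_\tau U_\tau|\leqslant\frac1n.$$
The last bound follows from (b), (c) and the identity $|a|=2a^+-a$.

Set
$$U^n_\tau=\chi_n\,(U_\tau*\rho_n)+(1-\chi_n)|y|,\qquad\nu^n_\tau=e^{-U^n_\tau-|w|^2/2}.$$
Here $\chi_n$ is a smooth cutoff, equal to one on $B(0,R_n)$ and supported in $B(0,R_n+1)$, and $\rho_n$ is a mollifier. Let $u_n(\tau,z)$ be the expected value of $\varphi_n$ at time $\tau_n$, for the dynamics with potential $U^n$ started from $z$ at time $\tau$. Then $|u_n|\leqslant1$, the spatial derivatives of $u_n$ are bounded, and

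$$\partial_\tau u_n+w\cdot\nabla_yu_n=(\nabla U^n_\tau+\eta w)\cdot\nabla_wu_n-\eta\Delta_wu_n.\tag{13}$$

Take $\rho_n$ sufficiently narrow. By (12) and Grönwall's lemma, $u_n$ is then within $3/n$ of the corresponding function for the original dynamics, on $J_n\times\{|z|\leqslant n\}$. By dominated convergence, $\nu^n_\tau\to\nu$ in $L^1$, uniformly for $\tau\in J_n$. Integration by parts in (13) gives
$$\frac d{d\tau}\int u_n\nu^n_\tau=-\int u_n\,\partial_\tau U^n_\tau\,\nu^n_\tau,\qquad\frac d{d\tau}\int u_n^2\nu^n_\tau=2\eta\int|\nabla_wu_n|^2\nu^n_\tau-\int u_n^2\,\partial_\tau U^n_\tau\,\nu^n_\tau.$$
The terms containing $\partial_\tau U^n_\tau$ have norm $O(1/n)$ in $L^1(J_n)$. The Markov property, tightness and the first identity now give, uniformly for $\tau\in J_n$,

$$\mathbb E[\varphi_n(Z_{\tau_n})]=\mathbb E[u_n(\tau,Z_\tau)]+o(1),\qquad\nu(\varphi_n)=\nu(u_n(\tau,\cdot))+o(1).\tag{14}$$

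The second identity gives $\int_{J_n}\eta\int|\nabla_wu_n|^2\nu^n_\tau\leqslant C$. The interval $J_n$ has mass $n$, while $\eta$ is bounded and varies by a bounded factor on intervals of length one. So there is an interval $J_n'\subset J_n$ of length one such that
$$\int_{J_n'}\int|\nabla_wu_n|^2\nu^n_\tau\leqslant C/n.$$

**Step 4: $u_n$ is almost constant on that interval.** Translate $J_n'$ to $(0,1)$. The densities $\nu^n_\tau$ are uniformly bounded below on compact sets. Hence $\nabla_wu_n\to0$ in $L^2((0,1)\times\mathcal K)$ for every compact $\mathcal K$.

Let $\psi_0\in\mathcal C_c^\infty(\mathbb R^d)$ be an even probability density, and put $m_n(\tau,y)=\int u_n\psi_0\,dw$. The Poincaré inequality in $w$ shows that $u_n-m_n\to0$ in the same spaces. For $\psi\in\mathcal C_c^\infty(\mathbb R^d)$, equation (13) gives
$$\partial_\tau\int u_n\psi\,dw+\operatorname{div}_y\int u_n\,w\,\psi\,dw=\int\big[(\nabla U^n_\tau+\eta w)\psi+\eta\nabla\psi\big]\cdot\nabla_wu_n\,dw.$$
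On each cylinder $\mathcal O=(0,1)\times B(0,R)$, the right side tends to zero in $L^2$. Replacing $u_n$ by $m_n$ on the left creates an error that tends to zero in $H^{-1}(\mathcal O)$.

The choice $\psi=\psi_0$ gives $\partial_\tau m_n\to0$ in $H^{-1}(\mathcal O)$. The choice $\psi=-\partial_i\psi_0$ gives $\partial_{y_i}m_n\to0$ in $H^{-1}(\mathcal O)$. By the Nečas inequality, along a subsequence there is a constant $c\in[-1,1]$ such that $u_n\to c$ in $L^2((0,1)\times\mathcal K)$ for every compact $\mathcal K$.

Finally, average (14) over $J_n'$. The second relation gives $\nu(\varphi_n)\to c$. For the first, Step 2 gives
$$\int_{J_n'}\mathbb E|u_n(\tau,Z_\tau)-c|\,d\tau\leqslant2\sup_\tau\mathbb P(Z_\tau\notin\mathcal K)+2\varepsilon+M_\varepsilon\|u_n-c\|_{L^2(J_n'\times\mathcal K)}.$$
Let $n\to\infty$, then let $\varepsilon\to0$ and let $\mathcal K$ exhaust $\mathbb R^{2d}$. We obtain $\mathbb E[\varphi_n(Z_{\tau_n})]\to c$, which completes the proof. □
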